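\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{A direct proof of the characterization of periodic stabilization by a detectability inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Y.~Xu proved that a linear $T$-periodic system in a Hilbert space, with a bounded control operator, can be stabilized by a bounded $T$-periodic feedback if and only if its adjoint equation satisfies a detectability inequality. We give a short proof of this theorem, with measurability of operator-valued functions understood in the usual strong sense. The proof uses the variation of constants formula and the Cauchy--Schwarz and triangle inequalities, and it needs no linear quadratic or Riccati theory. The feedback is given by an explicit formula.
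\end{abstract}

\section{Introduction}

\paragraph{Control system.}
Throughout, $Y$ and $U$ are real Hilbert spaces, each identified with its dual, $T$ is a positive number, $\mathbb{R}^+\triangleq[0,\infty)$ and $\mathbb{N}^+\triangleq\{1,2,\dots\}$. The inner product of $Y$ is $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ stands for the norm of $Y$ or for an operator norm. We consider the system
\begin{equation}\label{system}
y'(t)=A(t)y(t)+B(t)u(t),\qquad t\in\mathbb{R}^+,
\end{equation}
in the setting of \cite{Xu}:
\begin{enumerate}[($H_1$)]
\item $A(t)=A+D(t)$, where $A$ is the generator of a $C_0$-semigroup on $Y$ and $D(\cdot)\in L^1_{loc}(\mathbb{R}^+;\mathcal{L}(Y))$ has period $T$.
\item $B(\cdot)\in L^\infty(\mathbb{R}^+;\mathcal{L}(U,Y))$ has period $T$.
\item The controls belong to $L^2(\mathbb{R}^+;U)$.
\end{enumerate}
As is usual in the feedback theory of evolution systems (see \cite{CP,Gibson}), measurability is meant in the strong sense: an operator-valued function is measurable if it and its adjoint give measurable functions when applied to any fixed vector.

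From the literature we need only the well-posedness of \eqref{system} (see \cite[Chapter 2, Section 5]{LY} and \cite{CP}), which we now recall. The family $A(\cdot)$ generates a strongly continuous evolution system $\Phi(t,s)$, $0\le s\le t$, with $\Phi(s,s)=I$ and
\begin{equation}\label{evolution}
\Phi(t,r)\Phi(r,s)=\Phi(t,s),\qquad \Phi(t+T,s+T)=\Phi(t,s),\qquad 0\le s\le r\le t.
\end{equation}
The mild solution of \eqref{system} with $y(s)=z$ is
\begin{equation}\label{voc}
y(t)=\Phi(t,s)z+\int_s^t\Phi(t,r)B(r)u(r)\,\mathrm{d}r,\qquad t\ge s.
\end{equation}
For $K(\cdot)\in L^\infty(\mathbb{R}^+;\mathcal{L}(Y,U))$, let $\Phi_K$ be the evolution system of $A(\cdot)+B(\cdot)K(\cdot)$. Thus $\Phi_K(\cdot,s)z$ is the unique continuous function $y$ that satisfies \eqref{voc} with $u=K(\cdot)y(\cdot)$. The first identity in \eqref{evolution} holds for $\Phi_K$, and so does the second when $K$ has period $T$. We use the same notation on $[0,\tau]$ when $K$ is given only on $(0,\tau)$.

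\paragraph{Concepts on the stabilization.}
The theorem relates the following two notions.
\begin{itemize}
\item We call \eqref{system} \emph{periodically stabilizable} if there are a $T$-periodic feedback $K(\cdot)\in L^\infty(\mathbb{R}^+;\mathcal{L}(Y,U))$ and constants $M,\omega>0$ with
\begin{equation}\label{decay}
\|\Phi_K(t,s)\|\le Me^{-\omega(t-s)}\qquad\text{for all }t\ge s\ge0.
\end{equation}
\item For $n\in\mathbb{N}^+$ and $\psi\in Y$, the \emph{adjoint equation} on $[0,nT]$ is
\[
\varphi'(t)=-A(t)^*\varphi(t),\qquad \varphi(nT)=\psi.
\]
Its mild solution is the continuous function $\varphi_n(t;\psi)\triangleq\Phi(nT,t)^*\psi$.
\end{itemize}

\paragraph{Main result.}
Our contribution is a new proof of the following result, which is \cite[Theorem 1.1]{Xu}.

\begin{theorem}\label{main}
Under $(H_1)$--$(H_3)$, the three properties below are equivalent.
\begin{enumerate}[($E_1$)]
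\item The system \eqref{system} is periodically stabilizable.
\item To each $\delta\in(0,1)$ there correspond $n_\delta\in\mathbb{N}^+$ and $C_\delta>0$ such that, for all $k\in\mathbb{N}^+$ and $\psi\in Y$,
\begin{equation}\label{E2}
\|\varphi_{kn_\delta}(0;\psi)\|\le\delta^k\|\psi\|
+C_\delta\|B(\cdot)^*\varphi_{kn_\delta}(\cdot;\psi)\|_{L^2(0,kn_\delta T;U)}.
\end{equation}
\item There exist $\delta\in(0,1)$, $n\in\mathbb{N}^+$ and $C>0$ such that, for all $\psi\in Y$,
\begin{equation}\label{E3}
\|\varphi_n(0;\psi)\|\le\delta\|\psi\|+C\|B(\cdot)^*\varphi_n(\cdot;\psi)\|_{L^2(0,nT;U)}.
\end{equation}
\end{enumerate}
\end{theorem}

We comment on the proof and on its relation to earlier work.
\begin{itemize}
\item The difficult implication is $(E_3)\Rightarrow(E_1)$. In \cite{Xu}, the Hahn--Banach theorem turns the detectability inequality \eqref{E3} into open-loop controls. These are concatenated to show that an infinite-horizon linear quadratic (LQ) problem has finite cost. The feedback is then supplied by a quoted theorem of periodic LQ theory, \cite[Theorem 1.4]{WXbook}. The time-invariant theorem of Tr\'elat, Wang and Xu \cite{TWX} and the extensions in \cite{LWXY} also rest on LQ theory.

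\item We use none of these three steps. One formula converts a detectability inequality on $[0,mT]$ into a contracting feedback on $[0,mT]$ (Lemma \ref{feedback}). Applied to \eqref{E3}, it gives only a feedback $K_0$ of period $nT$. The key observation (Lemma \ref{oneperiod}) is that, for a suitable $\rho\in(0,1)$, the detectability inequality holds over a \emph{single} period in the equivalent norm
\[
\psi\mapsto\Big(\sum_{j=0}^{n-1}\rho^{-2j}\|\Phi_{K_0}(jT,0)^*\psi\|^2\Big)^{1/2}.
\]
A second use of the same formula then gives a feedback of period $T$. No minimization problem or Riccati equation has to be solved, and no limit of operators is taken.

\item Gramian feedbacks go back to Lukes \cite{Lukes} and Kleinman \cite{Kleinman}. The one in Lemma \ref{feedback} is the classical closed form of the least-energy control with a terminal penalty, and we verify directly the property that we need. Wang and Xu used such a penalty to obtain multi-periodic feedbacks for compact semigroups \cite[Section 3]{WXjfa}, and they built related explicit periodic laws for ordinary differential equations in \cite{WXode}. Closest in aim is the work of Ma, Wang and Yu \cite{MWY}, who obtain a Gramian feedback from the time-invariant form of \eqref{E3}. Their formula uses the backward flow, so $A$ must generate a group. Here $\Phi(t,s)$ need not be invertible.

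\item Summing along finitely many steps of an orbit is a classical way to build a norm adapted to a stable operator; see \cite{NGGW} for finite-step Lyapunov functions in control. Building a feedback from a stacked family of trajectories is familiar in data-driven control \cite{DPT,Wakaiki}. We have not seen Lemma \ref{oneperiod}, or its use to reduce the period of a feedback, in the literature. Our proof of $(E_1)\Rightarrow(E_2)$ is the standard duality estimate, as given for time-invariant systems in \cite[Section 2]{LWXY}.
\end{itemize}

Section \ref{sec-proof} contains the whole proof of Theorem \ref{main}. Section \ref{sec-further}, on which the proof does not depend, discusses the resulting feedback and gives an example.

\section{Proof of Theorem \ref{main}}\label{sec-proof}

For $m\in\mathbb{N}^+$, define the bounded operator $L_m:L^2(0,mT;U)\to Y$ by
\[
L_mu\triangleq\int_0^{mT}\Phi(mT,t)B(t)u(t)\,\mathrm{d}t,
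\qquad\text{so that}\qquad
L_m^*\psi=B(\cdot)^*\varphi_m(\cdot;\psi).
\]
A self-adjoint operator $Q\in\mathcal{L}(Y)$ with $Q\ge I$ is invertible, with $\|Q^{-1}\|\le1$, and it defines the equivalent norm $\|\psi\|_Q\triangleq\langle Q\psi,\psi\rangle^{1/2}$.

We need two lemmas. The first passes from an inequality to a feedback on the same time interval.

\begin{lemma}\label{feedback}
Let $m\in\mathbb{N}^+$, $0<\alpha<\beta$ and $C>0$, and let $Q\in\mathcal{L}(Y)$ be self-adjoint with $Q\ge I$. Assume that
\begin{equation}\label{hyp}
\|\Phi(mT,0)^*\psi\|_Q\le\alpha\|\psi\|_Q+C\|L_m^*\psi\|_{L^2}\qquad\text{for all }\psi\in Y.
\end{equation}
Then there is $K(\cdot)\in L^\infty(0,mT;\mathcal{L}(Y,U))$ such that
\begin{equation}\label{contraction}
\|\Phi_K(mT,0)^*\psi\|_Q\le\beta\|\psi\|_Q\qquad\text{for all }\psi\in Y.
\end{equation}
\end{lemma}

\begin{proof}
Put $\tau=mT$ and $\gamma=C^2/(\beta^2-\alpha^2)$. For $t\in[0,\tau]$, let
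\begin{align}
W(t)&\triangleq Q+\gamma\int_t^\tau\Phi(\tau,s)B(s)B(s)^*\Phi(\tau,s)^*\,\mathrm{d}s,\label{W}\\
K(t)&\triangleq-\gamma B(t)^*\Phi(\tau,t)^*W(t)^{-1}\Phi(\tau,t),\label{K}
\end{align}
where the integral is taken in the strong sense. The operator $W(t)$ is self-adjoint, norm continuous in $t$, and satisfies $W(t)\ge Q\ge I$. Hence $K$ is well defined, measurable and essentially bounded.

We first compute $\Phi_K(\tau,0)$. Given $z\in Y$, set
\[
p=W(0)^{-1}\Phi(\tau,0)z,\qquad u(t)=-\gamma B(t)^*\Phi(\tau,t)^*p,
\]
and let $y$ be the solution of \eqref{system} with this control and $y(0)=z$. By \eqref{voc} and \eqref{evolution},
\begin{align*}
\Phi(\tau,t)y(t)&=\Phi(\tau,0)z+\int_0^t\Phi(\tau,s)B(s)u(s)\,\mathrm{d}s\\
&=W(0)p-\big(W(0)-W(t)\big)p=W(t)p.
\end{align*}
Therefore $K(t)y(t)=u(t)$, and so $y=\Phi_K(\cdot,0)z$. At $t=\tau$ the same identity reads $y(\tau)=Qp$. This shows that
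\begin{equation}\label{monodromy}
\Phi_K(\tau,0)=Q\,W(0)^{-1}\Phi(\tau,0).
\end{equation}

Now let $\psi\in Y$ and $\xi=W(0)^{-1}Q\psi$. By \eqref{monodromy}, $\Phi_K(\tau,0)^*\psi=\Phi(\tau,0)^*\xi$. Since $W(0)=Q+\gamma L_mL_m^*$, the assumption \eqref{hyp} and the Cauchy--Schwarz inequality in $\mathbb{R}^2$ give
\[
\|\Phi_K(\tau,0)^*\psi\|_Q^2
\le\Big(\alpha^2+\frac{C^2}{\gamma}\Big)\Big(\|\xi\|_Q^2+\gamma\|L_m^*\xi\|_{L^2}^2\Big)
=\beta^2\|\xi\|_{W(0)}^2.
\]
Moreover,
\[
\|\xi\|_{W(0)}^2=\langle Q\psi,\xi\rangle\le\|\psi\|_Q\|\xi\|_Q\le\|\psi\|_Q\|\xi\|_{W(0)}.
\]
Thus $\|\xi\|_{W(0)}\le\|\psi\|_Q$, and \eqref{contraction} follows.
\end{proof}

The second lemma passes from a feedback on $n$ periods to an inequality on one period.

\begin{lemma}\label{oneperiod}
Let $n\in\mathbb{N}^+$ and $\rho>0$, and let $K_0(\cdot)\in L^\infty(0,nT;\mathcal{L}(Y,U))$ satisfy $\|\Phi_{K_0}(nT,0)\|\le\rho^n$. Set
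\begin{equation}\label{Q}
X_j\triangleq\rho^{-j}\Phi_{K_0}(jT,0)\quad(0\le j\le n),\qquad
Q\triangleq\sum_{j=0}^{n-1}X_jX_j^*.
\end{equation}
Then $Q\ge I$, and there is $C_1>0$ such that
\begin{equation}\label{one}
\|\Phi(T,0)^*\psi\|_Q\le\rho\|\psi\|_Q+C_1\|L_1^*\psi\|_{L^2}\qquad\text{for all }\psi\in Y.
\end{equation}
\end{lemma}

\begin{proof}
We have $\|\psi\|_Q^2=\sum_{j=0}^{n-1}\|X_j^*\psi\|^2$ and $X_0=I$, so $Q\ge I$. For $0\le j<n$, define the bounded operator $F_j:Y\to L^2(0,T;U)$ by
\[
(F_jz)(t)\triangleq\rho^{-j}K_0(jT+t)\Phi_{K_0}(jT+t,0)z.
\]
Formula \eqref{voc} on $[jT,(j+1)T]$, together with the periodicity of $\Phi$ and $B$, gives $\rho X_{j+1}=\Phi(T,0)X_j+L_1F_j$. Taking adjoints, we get
\[
X_j^*\Phi(T,0)^*\psi=\rho X_{j+1}^*\psi-F_j^*L_1^*\psi,\qquad 0\le j<n.
\]
Choose $C_1>0$ with $C_1^2\ge\sum_{j=0}^{n-1}\|F_j\|^2$. The triangle inequality in the Hilbert space $Y^n$ yields
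\[
\|\Phi(T,0)^*\psi\|_Q\le\rho\Big(\sum_{j=1}^{n}\|X_j^*\psi\|^2\Big)^{1/2}+C_1\|L_1^*\psi\|_{L^2}.
\]
By assumption, $\|X_n^*\psi\|\le\|\psi\|=\|X_0^*\psi\|$. Hence the last sum is at most $\|\psi\|_Q^2$, which proves \eqref{one}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
$(E_1)\Longrightarrow(E_2)$. Let $K$ satisfy \eqref{decay}, where we may take $M\ge1$, and let $m\in\mathbb{N}^+$. By \eqref{voc},
\[
\Phi(mT,0)=\Phi_K(mT,0)-L_mF,\qquad\text{where }Fz\triangleq K(\cdot)\Phi_K(\cdot,0)z\in L^2(0,mT;U).
\]
By \eqref{decay}, $\|F\|\le C_0\triangleq1+M\|K\|_{L^\infty}/\sqrt{2\omega}$, a bound independent of $m$. Taking adjoints, we obtain
\begin{equation}\label{allm}
\|\varphi_m(0;\psi)\|\le Me^{-\omega mT}\|\psi\|+C_0\|L_m^*\psi\|_{L^2}\qquad\text{for all }\psi\in Y.
\end{equation}
Given $\delta\in(0,1)$, choose $n_\delta\in\mathbb{N}^+$ with $Me^{-\omega n_\delta T}\le\delta$. Since $M\ge1$, we have $Me^{-\omega kn_\delta T}\le\delta^k$ for all $k\in\mathbb{N}^+$. So \eqref{allm} with $m=kn_\delta$ gives \eqref{E2} with $C_\delta=C_0$.

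\medskip
$(E_2)\Longrightarrow(E_3)$. Take $\delta=1/2$ and $k=1$.

\medskip
$(E_3)\Longrightarrow(E_1)$. Fix any $\omega>0$ and $\rho$ with
\begin{equation}\label{rate}
\delta^{1/n}<\rho<e^{-\omega T}.
\end{equation}
By \eqref{E3}, Lemma \ref{feedback} applies with $m=n$, $Q=I$, $\alpha=\delta$ and $\beta=\rho^n$. It gives $K_0$ with $\|\Phi_{K_0}(nT,0)\|\le\rho^n$. Lemma \ref{oneperiod} then gives $Q\ge I$ and $C_1$ satisfying \eqref{one}. We apply Lemma \ref{feedback} again, with this $Q$ and with $m=1$, $\alpha=\rho$, $\beta=e^{-\omega T}$ and $C=C_1$. It gives $K\in L^\infty(0,T;\mathcal{L}(Y,U))$ such that
\[
\|\Phi_K(T,0)^*\psi\|_Q\le e^{-\omega T}\|\psi\|_Q\qquad\text{for all }\psi\in Y.
\]
Since $\|\psi\|\le\|\psi\|_Q\le\|Q\|^{1/2}\|\psi\|$, iteration shows that
\[
\|\Phi_K(T,0)^k\|\le\|Q\|^{1/2}e^{-\omega kT},\qquad k=0,1,2,\dots.
\]

Extend $K$ to $\mathbb{R}^+$ with period $T$. By periodicity and strong continuity, there is $N\ge1$ such that $\|\Phi_K(t,s)\|\le N$ whenever $0\le t-s\le T$. Any interval $[s,t]\subset\mathbb{R}^+$ consists of $k\ge(t-s)/T-2$ consecutive intervals of the form $[jT,(j+1)T]$, with $j$ an integer, and at most two end pieces of length at most $T$. Hence
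\[
\|\Phi_K(t,s)\|\le N^2\|Q\|^{1/2}e^{-\omega kT}\le N^2\|Q\|^{1/2}e^{2\omega T}e^{-\omega(t-s)}.
\]
This is \eqref{decay}, and the theorem is proved.
\end{proof}

\section{Further discussions}\label{sec-further}

\subsection{On the decay rate}

The construction reaches every decay rate below the optimal one. In particular, it gives the periodic counterpart of the formula for the best rate in \cite{TWX}; compare also \cite[Section 3.2]{LWXY}.

\begin{corollary}
Assume $(H_1)$--$(H_3)$ and $(E_1)$. Let $\omega^*\in(0,\infty]$ be the supremum of the numbers $\omega$ for which \eqref{decay} holds with some $M$ and some $T$-periodic $K\in L^\infty(\mathbb{R}^+;\mathcal{L}(Y,U))$. Then
\[
\omega^*=\sup\Big\{\frac{1}{nT}\ln\frac1\delta\;\Big|\;\delta\in(0,1),\ n\in\mathbb{N}^+,\ \text{\eqref{E3} holds for some }C>0\Big\}.
\]
\end{corollary}

\begin{proof}
If \eqref{E3} holds, then every positive $\omega<\frac1{nT}\ln\frac1\delta$ is allowed in \eqref{rate}. So $\omega^*$ is at least the right-hand side. Conversely, suppose that \eqref{decay} holds with $M\ge1$. By \eqref{allm}, the inequality \eqref{E3} holds with $\delta=Me^{-\omega nT}<1$ for all large $n$. For this choice, $\frac1{nT}\ln\frac1\delta=\omega-\frac{\ln M}{nT}$ tends to $\omega$ as $n\to\infty$.
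\end{proof}

\subsection{On the form of the feedback}

On $[0,T)$, the stabilizing feedback is
\[
K(t)=-B(t)^*\Pi(t),\qquad \Pi(t)\triangleq\gamma\,\Phi(T,t)^*W(t)^{-1}\Phi(T,t).
\]
Here $\gamma=C_1^2/(e^{-2\omega T}-\rho^2)$, and $W$ is given by \eqref{W} with $\tau=T$ and with $Q$ as in \eqref{Q}. Like the Riccati operator of LQ theory, $\Pi(\cdot)$ is self-adjoint, nonnegative and strongly continuous on $[0,T]$. It generally depends on $t$ even for a time-invariant system, so the argument does not produce the constant feedback of \cite{TWX}.

In general we assert only the strong measurability of $K$. If $B(\cdot)$ is measurable for the operator norm, then so is $K$ in each of the following cases.
\begin{itemize}
\item The map $\Phi(T,\cdot)$ is norm continuous on $[0,T)$. Then $\Pi(\cdot)$ is norm continuous there as well.
\item The operator $B(t)$ is compact for a.e.\ $t$, as happens when $\dim U<\infty$. Then $B(\cdot)$ is an a.e.\ norm limit of simple functions whose values are compact operators. Since $\Pi(\cdot)B_0$ is norm continuous for every compact $B_0$, the function $K(\cdot)^*=-\Pi(\cdot)B(\cdot)$ is norm measurable.
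\end{itemize}

\subsection{Example}

The following system shows that the change of norm in Lemma \ref{oneperiod} cannot be left out of the construction, even in dimension two.

\begin{example}
Take $Y=\mathbb{R}^2$, $U=\mathbb{R}$, $T=2$ and $A=0$. Define $2$-periodic coefficients by
\[
D(t)=\begin{pmatrix}0&1\\0&0\end{pmatrix},\ \ B(t)=0\quad\text{on }[0,1);
\qquad
D(t)=0,\ \ B(t)=\begin{pmatrix}0\\1\end{pmatrix}\quad\text{on }[1,2).
\]
For $\psi=(\psi_1,\psi_2)$, a direct computation gives
\[
\Phi(T,0)=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad
\|L_1^*\psi\|_{L^2}^2=\psi_2^2,\qquad
\|L_2^*\psi\|_{L^2}^2=\psi_2^2+(\psi_1+\psi_2)^2.
\]
The last form is positive definite. Hence \eqref{E3} holds with $n=2$, and the system is periodically stabilizable. With $n=1$, the inequality \eqref{E3} fails at $\psi=(1,0)$ for all $\delta\in(0,1)$ and $C>0$.

Now consider the one-period feedback \eqref{K} with $Q=I$ and an arbitrary $\gamma>0$. The derivation of \eqref{monodromy} did not use \eqref{hyp}, so
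\[
\Phi_K(T,0)=(I+\gamma L_1L_1^*)^{-1}\Phi(T,0)
=\begin{pmatrix}1&1\\0&(1+\gamma)^{-1}\end{pmatrix}.
\]
This matrix fixes $(1,0)$. Thus the weight $I$ fails to stabilize for every gain $\gamma$, whereas the weight \eqref{Q}, with the gain chosen in Section \ref{sec-proof}, succeeds.
\end{example}

\end{document}
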